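# A short proof of the quantum Berry–Esseen theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho$ be a centred state of $m$ bosonic modes. Becker, Datta, Lami and Rouzé proved that if $\rho$ has finite phase space moments of order $2+\alpha$, with $0<\alpha\le1$, then its $n$-fold quantum convolution is within $\mathcal O(n^{-\alpha/2})$ of its Gaussification in Hilbert–Schmidt norm. The rate improves to $\mathcal O(n^{-1})$ if the fourth moments are finite and the third derivatives of the characteristic function vanish at the origin. We prove these statements in about a page. The uncertainty relation gives one bound on the characteristic function that holds on all of phase space, and this reduces the theorem to a Beta integral. A separate short argument shows that, under the same hypotheses, the same rates hold in trace norm.

## I. Introduction

Normalised sums of independent, identically distributed random variables with mean zero and finite variance approach a Gaussian law. The Berry–Esseen theorem says how quickly they do so when a higher moment is finite [1]. In quantum optics, the normalised sum is replaced by the state $\rho^{\boxplus n}$ found at one output of a balanced interferometer whose $n$ inputs all carry the state $\rho$. Cushen and Hudson [2] showed that if $\rho$ is centred and has finite second moments, then $\rho^{\boxplus n}$ tends to the Gaussian state $\rho_{\mathrm G}$ with the same covariance matrix.

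Becker, Datta, Lami and Rouzé [3, Theorems 6 and 7] obtained rates for this convergence in Hilbert–Schmidt norm, and deduced slower rates in trace norm and relative entropy. Beigi and Mehrabi [4] later reached the trace norm rate $n^{-1/2}$ assuming moments of order $\max\{3,2m\}$, where $m$ is the number of modes. Beigi, Goodarzi and Mehrabi [5] showed that third moments suffice.

The proof in [3] brings $\rho$ to Williamson form and splits the Plancherel integral into a central part and a tail. On the central part it expands the logarithm of the characteristic function $\chi_\rho$, with separate computations for low and high regularity. For the tail it shows that $|\chi_\rho|$ stays away from $1$ outside each neighbourhood of the origin. That step uses the Riemann–Lebesgue lemma, a density argument, and the absence of eigenvectors of displacement operators. The papers [4, 5] build on this approach, and [5] adds Fock space truncations and Edgeworth expansions.

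We dispense with the normal form, the splitting, the tail analysis and the logarithms. In their place we use the inequality
$$
|\chi_\rho(z)|^2\le \frac{1}{1+|z|^2/\nu}\qquad\text{for all } z,
$$
where $\nu$ is the largest quadrature variance of $\rho$, suitably normalised. High powers of the right-hand side are both Gaussian near the origin and integrable at infinity. The textbook estimate for $a^n-b^n$ [1, Chapter XVI] can therefore be applied on the whole phase space, and a single integral gives all the rates.

The inequality is a form of the uncertainty principle, and we do not claim it as new. It is a limiting case of the relation of Massar and Spindel for Weyl pairs [6] (see also [7, 8]), and it has the same shape as Holevo's relation for angle and angular momentum [9, Chapter 4]. We prove it in a few lines by Robertson's argument [10]. Classical counterparts, with Fisher information in the role of $\nu$, appear in [11, 12], and [12] uses them in a central limit theorem. Our contribution is the observation that the quantum inequality removes nearly all the work from the quantum Berry–Esseen theorem.

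We also give a short proof that the same rates hold in trace norm. It combines Lindeberg's replacement method [13] with two known facts, both reproved below. A product of two quantum characteristic functions is a classical one ([2, Proposition 5], [3, Lemma 16]), and a derivative of a quantum convolution can be placed on any one input ([4, Lemma 1]).

**Layout of the paper:** Section II fixes the notation, and Section III states the results. Sections IV and V contain the entire proof of the quantum Berry–Esseen theorem. Section VI is a supplement on trace distance and relative entropy, and is not needed for that proof.

## II. Notation and definitions

### A. Phase space formalism

States are density operators on $L^2(\mathbb R^m)$, the annihilation operators are $a_1,\dots,a_m$, and $\|\cdot\|_p$ is the Schatten $p$-norm. For $z\in\mathbb C^m$, define the quadrature $R(z)=-i\sum_j(z_ja_j^\dagger-z_j^*a_j)$ and the displacement operator $\mathcal D(z)=e^{iR(z)}$. The Weyl relation reads
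$$
\mathcal D(z)\mathcal D(w)=e^{\frac12(z^\intercal w^*-z^\dagger w)}\,\mathcal D(z+w).\tag{1}
$$
The characteristic function of a trace class operator $T$ is $\chi_T(z)=\operatorname{Tr}[T\mathcal D(z)]$. It is continuous and bounded by $\|T\|_1$, and it obeys the Plancherel identity [9, Chapter 5]
$$
\|T\|_2^2=\int\frac{d^{2m}z}{\pi^m}\,|\chi_T(z)|^2.\tag{2}
$$
In particular, $\chi_T$ determines $T$.

### B. Moments

As in [3], the *phase space moment* of order $s$ is
$$
M'_s=M'_s(\rho,\varepsilon)=\|\chi_\rho\|_{C^s(B(0,\varepsilon))},\qquad B(0,\varepsilon)=\{z:|z|\le\varepsilon\}.
$$
This norm is the largest supremum on the ball of a partial derivative in $z,z^*$ of order at most $\lfloor s\rfloor$. For non-integer $s$, one adds the largest $(s-\lfloor s\rfloor)$-Hölder seminorm of a derivative of order $\lfloor s\rfloor$.

A state is *centred* if every $R(z)$ has mean zero. The function $t\mapsto\chi_\rho(tz)$ is the classical characteristic function of the observable $R(z)$ in the state $\rho$. Hence, if $\rho$ is centred and $M'_2<\infty$, the variance $Q(z)$ of $R(z)$ is finite and
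$$
\chi_\rho(z)=1-\tfrac12Q(z)+o(|z|^2)\qquad(z\to0).\tag{3}
$$
We put $\nu=\max_{|z|=1}Q(z)$. Since $-Q$ is the Hessian form of $\chi_\rho$ at $0$, we have $\nu\le4mM'_2$. The *Gaussification* $\rho_{\mathrm G}$ is the state with characteristic function $e^{-Q(z)/2}$. It satisfies (3) with the same $Q$.

The symbol $\mathcal O_{M'_s}$ denotes a bound valid for all large $n$, with a constant that depends only on $M'_s$, $m$ and $s$.

### C. Quantum convolution

Let $c_1,\dots,c_k>0$ satisfy $\sum_jc_j^2=1$. Mixing $k$ inputs in a passive interferometer with these amplitudes and keeping one output defines a quantum channel $\Phi_c$, for which
$$
\chi_{\Phi_c(T_1\otimes\dots\otimes T_k)}(z)=\prod_{j=1}^k\chi_{T_j}(c_jz).\tag{4}
$$
Equal amplitudes give the *symmetric convolution*. The symmetric convolution of $n$ copies of $\rho$ is denoted by $\rho^{\boxplus n}$, so that $\chi_{\rho^{\boxplus n}}(z)=\chi_\rho(z/\sqrt n)^n$.

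## III. Main results

### A. Rates of convergence

The following statement combines Theorems 6 and 7 of [3].

**Theorem 1 (Quantum Berry–Esseen theorem).** *Let $\rho$ be a centred $m$-mode state, and let $\varepsilon>0$.*

*(a) If $M'_{2+\alpha}(\rho,\varepsilon)<\infty$ for some $\alpha\in(0,1]$, then*
$$
\|\rho^{\boxplus n}-\rho_{\mathrm G}\|_2=\mathcal O_{M'_{2+\alpha}}\big(n^{-\alpha/2}\big).
$$

*(b) If $M'_4(\rho,\varepsilon)<\infty$, then $\|\rho^{\boxplus n}-\rho_{\mathrm G}\|_2=\mathcal O_{M'_4}(n^{-1/2})$. If in addition $D^3\chi_\rho(0)=0$, then*
$$
\|\rho^{\boxplus n}-\rho_{\mathrm G}\|_2=\mathcal O_{M'_4}\big(n^{-1}\big).
$$

Since $M'_3\le M'_4$, the first claim of (b) follows from (a) with $\alpha=1$. The other claims assert the rate $n^{1-s/2}$ under the following hypothesis.

> $(\mathrm H_s)$ The state $\rho$ is centred, $M'_s(\rho,\varepsilon)<\infty$, and either $2<s\le3$, or $s=4$ and $D^3\chi_\rho(0)=0$.

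The same hypothesis controls the trace distance and the relative entropy $D(\cdot\|\cdot)$.

**Theorem 2 (Trace distance and relative entropy).** *Under $(\mathrm H_s)$, there is a constant $C$ depending only on $m,s,\varepsilon$ and $M'_s$ such that, for all $n\ge2$,*
$$
\|\rho^{\boxplus n}-\rho_{\mathrm G}\|_1\le Cn^{1-s/2},\qquad D(\rho^{\boxplus n}\|\rho_{\mathrm G})\le Cn^{1-s/2}\log n.
$$

For $s=2+\alpha$, this improves on the rates $n^{-\alpha/(2m+2)}$ of [3, Corollary 8]. Finite third moments in the usual sense imply $M'_3<\infty$ [3, Theorem 9], so the case $s=3$ also recovers [5, Theorem 1]. We do not recover the entropic rate $n^{-1}$, which [5] obtains from moments of order $4$ for one mode and of order above $4$ for several modes.

### B. Decay of quantum characteristic functions

**Proposition 3.** *Let $\rho$ be a state satisfying (3). Then, for all $z\in\mathbb C^m$,*
$$
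|\chi_\rho(z)|^2\le\frac1{1+|z|^2/\nu}.\tag{5}
$$

## IV. Decay of quantum characteristic functions: Proof

*Proof of Proposition 3.* Write $\langle A\rangle=\operatorname{Tr}[\rho A]$. For a unitary $U$, the operator $U_0=U-\langle U\rangle I$ satisfies $\langle U_0^\dagger U_0\rangle=\langle U_0U_0^\dagger\rangle=1-|\langle U\rangle|^2$. For two unitaries we have $[U,V]=U_0V_0-V_0U_0$, and the Cauchy–Schwarz inequality applied to each product gives
$$
|\langle[U,V]\rangle|^2\le4\big(1-|\langle U\rangle|^2\big)\big(1-|\langle V\rangle|^2\big).
$$
Fix $z\ne0$, and take $U=\mathcal D(z)$ and $V=\mathcal D(itz)$ with $t$ real. By (1), $[U,V]=-2i\sin(t|z|^2)\,\mathcal D(z+itz)$. Together with (3), this yields
$$
\sin^2(t|z|^2)\,|\chi_\rho(z+itz)|^2\le\big(1-|\chi_\rho(z)|^2\big)\big(t^2Q(iz)+o(t^2)\big).
$$
Divide by $t^2$, let $t\to0$, and use $Q(iz)\le\nu|z|^2$. We obtain $|z|^2|\chi_\rho(z)|^2\le\nu\big(1-|\chi_\rho(z)|^2\big)$, which is (5). $\square$

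## V. Rates in Hilbert–Schmidt distance: Proof

*Proof of Theorem 1.* Assume $(\mathrm H_s)$, and write $\chi=\chi_\rho$ and $\gamma=e^{-Q/2}$. These functions have the same derivatives at $0$ of every order less than $s$. The derivatives of $\gamma$ up to order four are bounded on $\mathbb C^m$ in terms of $m$ and $\nu$. Taylor's theorem therefore gives a constant $L=L(m,s,M'_s)$ such that
$$
|\chi(z)-\gamma(z)|\le L|z|^s\qquad(|z|\le\varepsilon).\tag{6}
$$
As $|\chi-\gamma|\le2$, it follows that $|\chi(z)-\gamma(z)|\le L|z|^s+2(|z|/\varepsilon)^{s+1}$ for every $z$.

Proposition 3 applies to both $\rho$ and $\rho_{\mathrm G}$. The inequality $|a^n-b^n|\le n|a-b|\max\{|a|,|b|\}^{n-1}$ thus gives, on all of $\mathbb C^m$,
$$
|\chi(z)^n-\gamma(z)^n|\le n\,\frac{L|z|^s+2(|z|/\varepsilon)^{s+1}}{(1+|z|^2/\nu)^{(n-1)/2}}.
$$
The difference $\chi(z)^n-\gamma(z)^n$ is the characteristic function of $\rho^{\boxplus n}-\rho_{\mathrm G}$ at the point $\sqrt n\,z$. By (2) and the triangle inequality in $L^2$,
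$$
\|\rho^{\boxplus n}-\rho_{\mathrm G}\|_2\le n^{1+m/2}\Big(L\sqrt{I_s}+2\varepsilon^{-s-1}\sqrt{I_{s+1}}\Big),\tag{7}
$$
where
$$
I_r=\int\frac{d^{2m}z}{\pi^m}\,\frac{|z|^{2r}}{(1+|z|^2/\nu)^{n-1}}=\frac{\nu^{m+r}}{\Gamma(m)}\int_0^\infty\frac{x^{m+r-1}\,dx}{(1+x)^{n-1}}.
$$
Let $2<r\le5$ and $n\ge2m+12$, so that $n-1-m-r\ge n/2$. Substituting $x=e^y-1$ and using $x\le ye^y$, we find
$$
I_r\le\frac{\nu^{m+r}}{\Gamma(m)}\int_0^\infty y^{m+r-1}e^{-ny/2}\,dy=\frac{A_r^2}{n^{m+r}},\qquad A_r^2:=\frac{(2\nu)^{m+r}\,\Gamma(m+r)}{\Gamma(m)}.
$$
Inserting this into (7) gives, for all $n\ge2m+12$,
$$
\|\rho^{\boxplus n}-\rho_{\mathrm G}\|_2\le\Big(LA_s+\frac{2A_{s+1}}{\varepsilon^{s+1}\sqrt n}\Big)\,n^{1-s/2}.
$$
Once $n\ge\varepsilon^{-2s-2}$, the bracket is at most $LA_s+2A_{s+1}$, which is bounded in terms of $m$, $s$ and $M'_s$ alone. $\square$

## VI. Rates in trace distance and relative entropy: Proofs

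### A. Random displacements

For a trace class operator $T$, put $T_u=\mathcal D(u)T\mathcal D(u)^\dagger$. This depends continuously on $u$ in trace norm. By (1),
$$
\chi_{T_u}(z)=e_u(z)\chi_T(z),\qquad e_u(z)=e^{u^\dagger z-u^\intercal z^*}.
$$
If $X$ is a random vector in $\mathbb C^m$ with classical characteristic function $\chi_X(z)=\mathbb E\,e_X(z)$, then
$$
\chi_{\mathbb E T_X}=\chi_X\,\chi_T.\tag{8}
$$

**Lemma 4.** *For any states $\omega$ and $\tau$, the product $\chi_\omega\chi_\tau$ is the characteristic function of a random vector.*

*Proof.* Given finitely many points $z_j$, the Gram matrices with entries $\operatorname{Tr}[\omega\,\mathcal D(z_j)\mathcal D(z_k)^\dagger]$ and $\operatorname{Tr}[\tau\,\mathcal D(z_k)^\dagger\mathcal D(z_j)]$ are positive semi-definite. By Schur's theorem, so is their entrywise product. The phases in (1) cancel in this product, leaving the entries $(\chi_\omega\chi_\tau)(z_j-z_k)$. Since $\chi_\omega\chi_\tau$ is continuous and equals $1$ at the origin, Bochner's theorem applies. $\square$

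In the next two lemmas, $\rho$ is centred with $M'_2<\infty$, and $p=2m+5$. The state $\sigma$ is a symmetric convolution of $n\ge p$ states, each equal to $\rho$ or $\rho_{\mathrm G}$.

**Lemma 5.** *The map $u\mapsto\sigma_u$ is $p$ times continuously differentiable in trace norm. Its derivatives of order $k\le p$ along unit vectors have trace norm at most $(8p\nu)^{k/2}$.*

*Proof.* Let $\omega$ be any centred state with variance form $Q$, and let $|v|=1$. Then $\|R(v)\omega^{1/2}\|_2^2=Q(v)\le\nu$. By Stone's theorem, $B(t)=\mathcal D(tv)\omega^{1/2}$ is differentiable in Hilbert–Schmidt norm, with $\|B'(0)\|_2\le\sqrt\nu$. Hence $\omega_{tv}=B(t)B(t)^\dagger$ has a trace norm derivative $\partial_v\omega$ at $t=0$, and $\|\partial_v\omega\|_1\le2\sqrt\nu$.

Group the $n$ inputs into $p$ blocks of sizes $n_j\ge\lfloor n/p\rfloor\ge n/(2p)$. By (4),
$$
\sigma=\Phi_c(\omega_1\otimes\dots\otimes\omega_p),\qquad c_j=\sqrt{n_j/n},
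$$
where $\omega_j$ is the symmetric convolution of the $j$-th block. Each $\omega_j$ is centred with variance form $Q$.

Again by (4), displacing the output by $tv$ is the same as displacing the $j$-th input by $tv/c_j$. Placing the $j$-th derivative on the $j$-th block, we obtain
$$
\partial_{v_k}\cdots\partial_{v_1}\sigma_u=\frac{\big(\Phi_c(\partial_{v_1}\omega_1\otimes\dots\otimes\partial_{v_k}\omega_k\otimes\omega_{k+1}\otimes\dots\otimes\omega_p)\big)_u}{c_1\cdots c_k}.
$$
This is continuous in $u$. The bound follows because $\Phi_c$ contracts the trace norm and $c_j^{-1}\le\sqrt{2p}$. $\square$

**Lemma 6.** *Let $0<q\le4$. Suppose that random vectors $X,Y$ satisfy $\mathbb E|Y|^q\le K$ and $|\chi_X(z)-\chi_Y(z)|\le K|z|^q$ for all $z$. Then*
$$
\|\mathbb E\sigma_X-\mathbb E\sigma_Y\|_1\le C(m,\nu)\,K.
$$

*Proof.* Write $\Delta(h)=\mathbb Eh(X)-\mathbb Eh(Y)$. If $h\in C^p$ is supported in $B(0,2)$, Fourier inversion and integration by parts give
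$$
h(u)=\int\hat h(z)\,e_u(z)\,d^{2m}z,\qquad|\hat h(z)|\le C(m)\|h\|_{C^p}(1+|z|)^{-p}.
$$
Since $p>2m+4$, it follows that
$$
|\Delta(h)|\le K\int|\hat h(z)|\,|z|^q\,d^{2m}z\le C(m)K\|h\|_{C^p}.\tag{9}
$$
Fix a smooth function $0\le\phi\le1$ that equals $1$ on $B(0,1)$ and is supported in $B(0,2)$. For an operator $A$ of norm at most $1$, let $f(u)=\operatorname{Tr}[A\sigma_u]$. As $|f|\le1$,
$$
\begin{aligned}
|\Delta(f)|&\le|\Delta(\phi f)|+\mathbb E[1-\phi(X)]+\mathbb E[1-\phi(Y)]\\
&\le|\Delta(\phi f)|+|\Delta(\phi)|+2\,\mathbb P(|Y|>1).
\end{aligned}
$$
The first two terms are at most $C(m,\nu)K$ by (9) and Lemma 5. The last is at most $2K$ by Markov's inequality. Taking the supremum over $A$ proves the claim. $\square$

### B. The replacement argument

*Proof of Theorem 2.* Here $C$ denotes constants depending only on $m,s,\varepsilon$ and $M'_s$. We keep the notation $\chi,\gamma$ of Section V. Since two states are at trace norm distance at most $2$, we may assume $n\ge p$ for the first bound.

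By Lemma 4, there are random vectors $X,Y,Z$ with
$$
\chi_X=\chi^2,\qquad\chi_Y=\gamma^2,\qquad\chi_Z=\tfrac12(\chi\gamma+\gamma^2).
$$
The vector $Y$ is Gaussian, and $\mathbb E|Y|^s\le C$. By (6), $|\chi(z)-\gamma(z)|\le\min\{2,C|z|^s\}$ everywhere. Consequently,
$$
|\chi_X-\chi_Y|\le C|z|^s,\qquad|\chi_Z-1|\le\tfrac12|\chi-\gamma|+(1-\gamma^2)\le C|z|^2.\tag{10}
$$

Set $t=n^{-1/2}$. Let $\sigma^{(k)}$ be the symmetric convolution of $k$ copies of $\rho$ and $n-k$ copies of $\rho_{\mathrm G}$. Its characteristic function is $(\chi^k\gamma^{n-k})(tz)$, and the operator to be estimated is $T=\sigma^{(n)}-\sigma^{(0)}=\rho^{\boxplus n}-\rho_{\mathrm G}$. By (8), the algebraic identity
$$
(\chi\gamma+\gamma^2)(\chi^n-\gamma^n)=(\chi^2-\gamma^2)\sum_{k=0}^{n-1}\chi^k\gamma^{n-k},
$$
evaluated at $tz$, says that
$$
2\,\mathbb E\,T_{tZ}=\sum_{k=0}^{n-1}\Big(\mathbb E\,\sigma^{(k)}_{tX}-\mathbb E\,\sigma^{(k)}_{tY}\Big).
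$$
We now use (10) and Lemma 6 twice. For the pair $(tX,tY)$ with $q=s$, the lemma bounds the trace norm of each summand by $Ct^s$. For the pair $(tZ,0)$ with $q=2$, applied to $\sigma^{(n)}$ and $\sigma^{(0)}$, it gives $\|\mathbb E\,T_{tZ}-T\|_1\le Ct^2$. Since $s\le4$,
$$
\|T\|_1\le C(nt^s+t^2)\le Cn^{1-s/2}.
$$

For the relative entropy we follow [3] and use two published facts about the von Neumann entropy $S$. First, a state $\omega$ with finite second moments satisfies $D(\omega\|\omega_{\mathrm G})=S(\omega_{\mathrm G})-S(\omega)$ [14]. Second, suppose that two $m$-mode states $\omega,\tau$ have mean photon number at most $E$ and that $\delta=\frac12\|\omega-\tau\|_1>0$. Then [15, Lemma 15]
$$
|S(\omega)-S(\tau)|\le2\delta\,m\,g\Big(\frac{E}{m\delta}\Big)+h_2(\delta),
$$
where $g(x)=(x+1)\log(x+1)-x\log x$ and $h_2$ is the binary entropy. The right-hand side is at most $C(m,E)\,\delta\log(e/\delta)$.

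The state $\rho^{\boxplus n}$ has Gaussification $\rho_{\mathrm G}$, and their common mean photon number is bounded in terms of $m$ and $\nu$. The function $\delta\log(e/\delta)$ increases on $(0,1]$, so the trace norm bound gives $D(\rho^{\boxplus n}\|\rho_{\mathrm G})\le Cn^{1-s/2}\log n$. $\square$

## References

[1] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley (1971).

[2] C. D. Cushen and R. L. Hudson, A quantum-mechanical central limit theorem, *J. Appl. Probab.* **8**, 454–469 (1971).

[3] S. Becker, N. Datta, L. Lami and C. Rouzé, Convergence rates for the quantum central limit theorem, arXiv:1912.06129.

[4] S. Beigi and H. Mehrabi, Towards optimal convergence rates for the quantum central limit theorem, arXiv:2310.09812.

[5] S. Beigi, M. M. Goodarzi and H. Mehrabi, Optimal convergence rates in trace distance and relative entropy for the quantum central limit theorem, arXiv:2410.21998.

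[6] S. Massar and P. Spindel, Uncertainty relation for the discrete Fourier transform, arXiv:0710.0723.

[7] Ł. Rudnicki, D. S. Tasca and S. P. Walborn, Uncertainty relations for characteristic functions, arXiv:1505.04638.

[8] A. Herdegen and P. Ziobro, Generalized uncertainty relations, arXiv:1511.06589.

[9] A. S. Holevo, *Probabilistic and Statistical Aspects of Quantum Theory*, 2nd ed., Edizioni della Normale (2011).

[10] H. P. Robertson, The uncertainty principle, *Phys. Rev.* **34**, 163–164 (1929).

[11] Z. Zhang, Inequalities for characteristic functions involving Fisher information, *C. R. Math.* **344**, 327–330 (2007).

[12] S. G. Bobkov, G. P. Chistyakov and F. Götze, Fisher information and the central limit theorem, arXiv:1204.6650.

[13] J. W. Lindeberg, Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung, *Math. Z.* **15**, 211–225 (1922).

[14] M. G. Genoni, M. G. A. Paris and K. Banaszek, Quantifying the non-Gaussian character of a quantum state by quantum relative entropy, *Phys. Rev. A* **78**, 060303(R) (2008).

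[15] A. Winter, Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints, *Commun. Math. Phys.* **347**, 291–313 (2016).
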